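# A short proof of strong convergence for a forward–backward splitting algorithm with vanishing errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Dadashi and Postolache that a relaxed forward–backward algorithm in Hilbert space converges strongly to the least-norm zero of the sum of an α-inverse strongly monotone operator and a maximal monotone operator. We assume that a zero exists, that the iterates are defined, and that the step sizes lie in $[\varepsilon,2\alpha]$ with $\varepsilon>0$. The errors tend to zero, their weights tend to zero and have infinite sum, and the other two weights are bounded away from zero. The proof uses one monotonicity inequality and the variance identity. It needs no preliminary proof of boundedness or asymptotic regularity, and no division into cases. The same argument covers a version with a nonexpansive mapping, provided that a common solution exists and the step sizes also stay away from $2\alpha$.

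**Mathematics Subject Classification** 47H05 · 47H09

## 1 Introduction

Variational inequalities, equilibrium problems and convex programs can often be written as an inclusion $0\in Ax+Bx$ with monotone operators $A$ and $B$. The forward–backward method treats it by an explicit step for $A$ followed by a resolvent step for $B$; see Passty [13]. To obtain convergence in norm, one commonly follows Halpern [8] and gives a small weight to an anchor point at each step.

Yao and Shahzad [21] studied a proximal point algorithm in which a vanishing error plays the role of the anchor. Dadashi and Postolache [4, Theorem 3.1] extended their result to the algorithm

$$z_{n+1}=\alpha_nz_n+\beta_nJ_{\lambda_n}(z_n-\lambda_nAz_n)+\gamma_ne_n .$$

Their proof first bounds the iterates. It then compares consecutive resolvents and applies a lemma of Suzuki [16] to obtain $z_{n+1}-z_n\to0$. Finally, it identifies the weak cluster points and applies the variational characterization of the projection and a lemma on real sequences.

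Another route to such theorems uses a lemma of Maingé [10]. Wang and Cui [18] took this route for $A=0$; their proof is laid out step by step in [5, Sect. 2.3]. They remove the errors, bound the iterates, and argue in two cases, according to whether the distance to the expected limit is eventually decreasing. For related results on forward–backward methods and on strongly nonexpansive sequences, see López et al. [9] and Aoyama and Toyoda [1]. The treatment of non-monotone distances can also be placed in a separate lemma on real sequences, as in Saejung and Yotkaew [15] and, recently, Barros et al. [2]. A further known device, which we recall from work on split problems such as [20], keeps the negative residual term, divided by $\gamma_n$, inside the perturbation term of Xu's lemma [19]. In the form known to us, it still starts from boundedness of the iterates and ends with the variational characterization of the projection.

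In this paper we also keep the negative terms, but we collect them in a single quantity: the weighted variance of the three points whose mean is $z_{n+1}$. If the desired one-step estimate fails infinitely often, the resulting bound on the variance says two things at once. The corresponding iterates are approximate zeros, and their norms stay below that of the least-norm zero. A weak cluster point then gives a contradiction. Thus the separate steps listed above are replaced by one argument, and only a product $\prod(1-\gamma_n)$ remains to be estimated.

The ingredients are classical. In particular, comparing squared norms with that of the least-norm solution is familiar from Tikhonov regularization; see Cominetti et al. [3]. Our contribution is the shorter proof. It dispenses with the condition $\lambda_{n+1}-\lambda_n\to0$ of [4], but in view of the works above we claim no novelty for that relaxation.

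Section 2 contains the notation and the one lemma we need. Section 3 proves the main theorem and then treats the variant with a nonexpansive mapping. Section 4 gives the consequences for equilibrium problems and convex minimization.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The fixed point set of a mapping $S$ is $F(S)$. If $K$ is nonempty, closed and convex, $P_K(0)$ is its unique element of least norm. We use the standard facts that bounded sequences have weakly convergent subsequences, that closed convex sets are weakly closed, and that the norm is weakly lower semicontinuous.

If $m=\sum_i t_ix_i$ is a finite convex combination and $q\in H$, then expanding $x_i-q=(x_i-m)+(m-q)$ gives the *variance identity*

$$\|m-q\|^2=\sum_i t_i\|x_i-q\|^2-\sum_i t_i\|x_i-m\|^2. \tag{2.1}$$

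**Definition 2.1** Let $\alpha>0$. A mapping $A\colon C\to H$ is *α-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. An operator $B\colon H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Let $A\colon C\to H$ be α-inverse strongly monotone, and let $B$ be maximal monotone with domain in $C$. By Minty's theorem [11], the resolvent $J_\lambda=(I+\lambda B)^{-1}$ is single valued and defined on all of $H$ for each $\lambda>0$. Put

$$Z=(A+B)^{-1}(0),\qquad T_\lambda x=J_\lambda(x-\lambda Ax)\quad(x\in C).$$

By definition,

$$w=T_\lambda x\iff \frac{x-w}{\lambda}-Ax\in Bw. \tag{2.2}$$

In particular, $F(T_\lambda)=Z$. The following two properties are well known. We derive both from one inequality.

**Lemma 2.2** *In this setting, the following hold.*

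(i) *For $x\in C$, $q\in Z$ and $\lambda>0$,*
$$\|T_\lambda x-q\|^2\le\|x-q\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-T_\lambda x\|^2 .$$

(ii) *If $x_k\in C$, $x_k\rightharpoonup p$, $\inf_k\lambda_k>0$ and $x_k-T_{\lambda_k}x_k\to0$, then $p\in Z$.*

*Proof* For $x,y\in C$, put $r=x-T_\lambda x$ and $s=y-T_\alpha y$. By (2.2) and the assumptions on $B$ and $A$,

$$\begin{aligned}\Big\langle \frac r\lambda-\frac s\alpha,\;T_\lambda x-T_\alpha y\Big\rangle
&\ge\langle Ax-Ay,\,(x-y)-(r-s)\rangle\\
&\ge\alpha\|Ax-Ay\|^2-\|Ax-Ay\|\,\|r-s\|\ \ge\ -\frac{\|r-s\|^2}{4\alpha}.\end{aligned}\tag{2.3}$$

(i) Take $y=q$, so that $s=0$. Then (2.3) gives
$$\|x-q\|^2-\|T_\lambda x-q\|^2=\|r\|^2+2\langle r,T_\lambda x-q\rangle\ge\Big(1-\frac{\lambda}{2\alpha}\Big)\|r\|^2 .$$

(ii) Since $C$ is weakly closed, we may take $y=p$, $x=x_k$ and $\lambda=\lambda_k$. As $k\to\infty$, both $r$ and $r/\lambda$ tend strongly to $0$, while $T_{\lambda_k}x_k-T_\alpha p\rightharpoonup s$. So (2.3) yields $-\|s\|^2/\alpha\ge-\|s\|^2/(4\alpha)$. Hence $s=0$, that is, $p\in Z$. □

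**Remark 2.3** The set $Z$ is closed and convex. Indeed, by (i),
$$Z=\{y\in C:\ \|T_\alpha x-y\|\le\|x-y\|\text{ for all }x\in C\},$$
where the inclusion $\supset$ follows by taking $x=y$. After squaring, each of these inequalities is affine in $y$. The same reasoning applies to $F(S)$ for a nonexpansive mapping $S\colon C\to C$.

## 3 Main results

Since $A$ is defined on $C$, the algorithms here and in [4] presuppose that the iterates lie in $C$. This is automatic if $C=H$, or if the starting point and the errors belong to $C$. The following statement contains [4, Theorem 3.1].

**Theorem 3.1** *Let $A\colon C\to H$ be α-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and suppose that $Z=(A+B)^{-1}(0)\neq\emptyset$. Let $\{z_n\}\subset C$ satisfy*

$$\begin{cases}w_n=J_{\lambda_n}(z_n-\lambda_nAz_n),\\ z_{n+1}=\alpha_nz_n+\beta_nw_n+\gamma_ne_n,\end{cases}\tag{3.1}$$

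*where $e_n\in H$, $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$. Assume that*

(a) *$\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;*

(b) *$e_n\to0$;*

(c) *$\inf_n\alpha_n>0$ and $\inf_n\beta_n>0$;*

(d) *$0<\varepsilon\le\lambda_n\le2\alpha$ for all $n$.*

*Then $z_n\to q=P_Z(0)$.*

*Proof* Put

$$V_n=\alpha_n\|z_n-z_{n+1}\|^2+\beta_n\|w_n-z_{n+1}\|^2+\gamma_n\|e_n-z_{n+1}\|^2 .$$

Lemma 2.2(i) and (d) give $\|w_n-q\|\le\|z_n-q\|$. So, by (2.1),

$$\|z_{n+1}-q\|^2\le(1-\gamma_n)\|z_n-q\|^2+\gamma_n\|e_n-q\|^2-V_n. \tag{3.2}$$

Fix $\delta>0$. We claim that, from some index $N$ on,

$$\|z_{n+1}-q\|^2\le(1-\gamma_n)\|z_n-q\|^2+\gamma_n\delta. \tag{3.3}$$

Otherwise, by (3.2), there are infinitely many $n$ with

$$V_n<\gamma_n\big(\|e_n-q\|^2-\delta\big). \tag{3.4}$$

Let $n\to\infty$ through these indices. Then $V_n\to0$ by (a) and (b). By (c), the first two terms of $V_n$ give $z_n-z_{n+1}\to0$ and $z_n-w_n\to0$. The third term gives $\|e_n-z_{n+1}\|^2<\|e_n-q\|^2-\delta$, and hence

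$$\limsup\|z_n\|^2\le\|q\|^2-\delta .$$

Thus a subsequence of these $z_n$ converges weakly to a point $p$ with $\|p\|<\|q\|$. But $p\in Z$ by Lemma 2.2(ii), contrary to the choice of $q$. This proves (3.3).

Subtracting $\delta$ from both sides of (3.3) and iterating, we get

$$\|z_{n+1}-q\|^2-\delta\le\big(\|z_N-q\|^2-\delta\big)\prod_{k=N}^{n}(1-\gamma_k)\longrightarrow0,$$

because $\sum_k\gamma_k=\infty$. Since $\delta>0$ was arbitrary, $z_n\to q$. □

From now on, $\alpha_n,\beta_n,\gamma_n$ always denote numbers in $(0,1)$ with sum $1$. When $A=0$, the step sizes may be unbounded, and we recover [4, Corollary 3.2].

**Corollary 3.2** *Let $B$ be maximal monotone with $B^{-1}(0)\ne\emptyset$. Assume* (a)–(c) *and $\inf_n\lambda_n>0$. For any $z_1\in H$, the sequence $z_{n+1}=\alpha_nz_n+\beta_nJ_{\lambda_n}z_n+\gamma_ne_n$ converges strongly to $P_{B^{-1}(0)}(0)$.*

*Proof* Take $C=H$ and $A=0$ above. The upper bound in (d) was used only to obtain $\|w_n-q\|\le\|z_n-q\|$. The zero mapping is α-inverse strongly monotone for every $\alpha>0$, so this inequality follows from Lemma 2.2(i) with $\alpha=\lambda_n$. □

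Theorem 3.3 of [4] inserts a nonexpansive mapping into the algorithm. Besides the earlier conditions, it assumes

(e) either $\sum_n\alpha_n<\infty$ or $\alpha_n/\gamma_n\to0$.

Both alternatives contradict $\inf_n\alpha_n>0$, so that statement is vacuous as printed. Our argument proves a version in which (e) is replaced by $\sup_n\lambda_n<2\alpha$. For a constant step size and a fixed anchor, compare García-Falset et al. [6, Theorem 3].

**Theorem 3.3** *Let $A$ and $B$ be as in Theorem 3.1, let $S\colon C\to C$ be nonexpansive, and suppose that $\Omega=F(S)\cap Z\ne\emptyset$. Let $\{x_n\}\subset C$ satisfy*

$$\begin{cases}y_n=J_{\lambda_n}(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nSx_n+\beta_ny_n+\gamma_ne_n.\end{cases}\tag{3.5}$$

*Assume* (a)–(c), *$\inf_n\lambda_n>0$, and either $\sup_n\lambda_n<2\alpha$ or $A=0$. Then $x_n\to q=P_\Omega(0)$.*

*Proof* By Lemma 2.2(i), applied with $\alpha=\lambda_n$ if $A=0$, there is $\kappa>0$ such that
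$$\|y_n-q\|^2\le\|x_n-q\|^2-\kappa\|x_n-y_n\|^2\quad\text{for all }n.$$
Also $\|Sx_n-q\|\le\|x_n-q\|$. Hence (2.1) gives (3.2) for $\{x_n\}$, with

$$V_n=\alpha_n\|Sx_n-x_{n+1}\|^2+\beta_n\|y_n-x_{n+1}\|^2+\gamma_n\|e_n-x_{n+1}\|^2+\kappa\beta_n\|x_n-y_n\|^2 .$$

Suppose that (3.4) holds for some $\delta>0$ and infinitely many $n$. Along these indices $V_n\to0$, so $x_n-y_n$, $x_n-x_{n+1}$ and $x_n-Sx_n$ tend to $0$. As before, a subsequence converges weakly to some $p\in Z$ with $\|p\|<\|q\|$. Along it, Opial's computation [12] gives

$$\|p-Sp\|^2=\lim\big(\|x_n-Sp\|^2-\|x_n-p\|^2\big)=\lim\big(\|Sx_n-Sp\|^2-\|x_n-p\|^2\big)\le0 .$$

So $p\in\Omega$, contrary to the choice of $q$. Thus, for every $\delta>0$, (3.3) eventually holds for $\{x_n\}$. Iterating it gives $x_n\to q$. □

**Remark 3.4** Merely deleting (e) from [4, Theorem 3.3] would give a false statement. Take $H=C=\mathbb R$, $B=0$, $Ax=x-1$, $Sx=2-x$ and $e_n=0$, so that $\alpha=1$ and $\Omega=\{1\}$. Let $\gamma_n=(n+4)^{-1}$ for even $n$ and $\gamma_n=(n+4)^{-2}$ for odd $n$, and put

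$$\alpha_n=\beta_n=\frac{1-\gamma_n}{2},\qquad \lambda_n=2-\frac{\gamma_n}{\beta_n}.$$

Then $1<\lambda_n<2$ and $\lambda_n\to2$, and conditions (a)–(d) of [4] hold. For $v_n=(-1)^n(x_n-1)$, algorithm (3.5) reads

$$v_{n+1}-v_n=\gamma_n\big((-1)^n-2v_n\big).$$

If $v_n\to0$, these increments are eventually at least $\gamma_n/2$ for even $n$ and at least $-2\gamma_n$ for odd $n$. Summing gives $v_n\to+\infty$, a contradiction. So $x_n\not\to1$. This reflects the known fact that (a) alone does not suffice for Halpern's iteration with an arbitrary nonexpansive mapping; see Suzuki [17].

## 4 Applications

We finish with the two applications considered in [4]. Let $G\colon C\times C\to\mathbb R$ satisfy $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$ for all $x,y\in C$. Suppose that each $G(\cdot,y)$ is upper semicontinuous on line segments, and that each $G(x,\cdot)$ is convex and lower semicontinuous. Under these assumptions, the operator given by

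$$B^Gx=\{u\in H:\ G(x,y)\ge\langle u,y-x\rangle\ \text{for all }y\in C\}\quad(x\in C),$$

and by $B^Gx=\emptyset$ for $x\notin C$, is maximal monotone [7]. Its zeros form the equilibrium set $EP(G)=\{x\in C: G(x,y)\ge0\text{ for all }y\in C\}$.

**Theorem 4.1** *Let $G$ be as above, and let $S\colon C\to C$ be nonexpansive with $F(S)\cap EP(G)\ne\emptyset$. Assume* (a)–(c) *and $\inf_n\lambda_n>0$. If $\{x_n\},\{y_n\}\subset C$ satisfy*

$$\begin{cases}\lambda_nG(y_n,y)+\langle y-y_n,y_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ x_{n+1}=\alpha_nSx_n+\beta_ny_n+\gamma_ne_n,\end{cases}$$

*then $\{x_n\}$ converges strongly to the least-norm point of $F(S)\cap EP(G)$.*

*Proof* The first line says that $(x_n-y_n)/\lambda_n\in B^Gy_n$. Apply Theorem 3.3 with $A=0$ and $B=B^G$. □

**Theorem 4.2** *Let $f\colon H\to(-\infty,+\infty]$ be a proper, convex, lower semicontinuous function that attains its minimum. Assume* (a)–(c) *and $\inf_n\lambda_n>0$. For any $z_1\in H$, the sequence defined by*

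$$\begin{cases}w_n=\operatorname{argmin}_{z\in H}\Big\{f(z)+\dfrac1{2\lambda_n}\|z-z_n\|^2\Big\},\\ z_{n+1}=\alpha_nz_n+\beta_nw_n+\gamma_ne_n\end{cases}$$

*converges strongly to the minimizer of $f$ of least norm.*

*Proof* The subdifferential $\partial f$ is maximal monotone [14], its zeros are the minimizers of $f$, and $w_n=(I+\lambda_n\partial f)^{-1}z_n$. Apply Corollary 3.2. □
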